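\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}$'$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\hth}{\hat\theta}
\newcommand{\tth}{\tilde\theta}
\newcommand{\hpi}{\hat\pi}

\begin{document}

\begin{center}
{\LARGE\textsc{On the Bias of Simulation-based Estimators:\\[3pt] Counterexamples and a Short Corrected Theory}}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}\footnotesize
\textsc{Abstract:} The Iterative Bootstrap (IB) corrects an estimator by matching it to its average over $H$ simulated samples. Guerrier, Karemera, Orso and Victoria-Feser (2018) state that its limit is exactly unbiased for every $H$ and every large sample size, and also that it is consistent and asymptotically normal. We do not give a simpler proof of these theorems at full strength, because all three are false as stated. Unbiasedness already fails for the sample mean in a uniform scale model. We then prove corrected versions under additional hypotheses, chiefly that the IB map is a contraction. They all follow from one short lemma on the effect of deleting simulation seeds. The resulting bias bound holds in every dimension and at every sample size. It has one term for nonlinearity and one, of order $1/H$, for simulation, and neither term can be improved beyond a constant factor.

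\medskip
\textsc{Keywords:} Finite sample bias; Iterative bootstrap; Indirect inference; Stability.
\end{quote}

\section{Introduction}

The bias of an estimator can matter as much as its variance when the number $p$ of parameters is large relative to the sample size $n$. Analytical corrections, such as that of \citet{Firth}, require calculations specific to the model (see \citealp{Kosmidis} for a review). Indirect inference \citep{Smith,GMR} only requires a simulator. It looks for the parameter at which an auxiliary estimator, averaged over $H$ simulated samples, takes its observed value. The Iterative Bootstrap (IB) of \citet{Kuk} performs this search by a fixed point iteration.

The remaining bias has been studied mostly through expansions with $p$ fixed. \citet{MS} showed that an affine bias function can be removed exactly. \citet{GRT} and \citet{FN} obtained second order expansions for indirect inference, in which both curvature and simulation noise contribute; see also \citet{KS}.

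A much stronger statement is the first main theorem of \citet{GKOV}, henceforth GKOV. It asserts that the IB limit has bias exactly zero for every $H\ge1$ and all large $n$, even if the bias of the auxiliary estimator is nonlinear. Exact unbiasedness with finite $H$ is asserted again in \citet{G19,G20a} and, for affine bias, in \citet{G20b}. The later work of \citet{Zhang} uses exact expectations ($H=\infty$), gives rates for diverging $p$, and claims exact unbiasedness only in the affine case. Our examples do not contradict that claim.

In this paper we first show that the theorem of GKOV is false. Let the data be $\theta U_1,\dots,\theta U_n$, with the $U_i$ uniform on $[3/4,5/4]$, and let the auxiliary estimator be the sample mean. The IB converges to $\theta_0\bar U/V$, where $V$ is an independent mean of $nH$ such uniforms. Since $\E[1/V]>1$, this limit is biased for all $n$ and $H$. The ratio device is not ours: it appears in the normal variance example of \citet{FN}. We use bounded variables so that every hypothesis of GKOV holds. Two further examples refute their theorems on consistency and asymptotic normality.

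We then prove corrected statements. The argument compares the estimator with the one obtained when some seeds are averaged out. Removing all the seeds gives consistency, removing one gives the bias bound, and removing the simulated ones gives asymptotic normality. The one-seed comparison adapts the stability argument of learning theory \citep{BE,SSSS}. It replaces the stochastic expansions used in the works above, and needs only Banach's fixed point theorem, independence and the Cauchy--Schwarz inequality. To our knowledge, neither the failure of the three theorems nor the finite sample bound of Proposition~\ref{p:bias} has been recorded before.

Section~\ref{s:set} gives the setting and the claims of GKOV. Section~\ref{s:prop} presents our results, whose proofs are in the appendices. Sections~\ref{s:scale} to~\ref{s:irr} contain the counterexamples, and Section~\ref{s:end} concludes.

\section{General setting}\label{s:set}

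Let $\omega_0,\omega_1,\dots,\omega_H$ be independent and identically distributed seeds. We write $\hpi(\theta,\omega)\in\R^p$ for the auxiliary estimator computed on the sample of size $n$ generated from the parameter $\theta$ and the seed $\omega$. It is assumed jointly measurable, and its observed value is $\hpi(\theta_0,\omega_0)$. Dependence on $n$ is suppressed, as is the index $j$ by which GKOV select a block of seeds. Put
\[
\pi(\theta)=\E\,\hpi(\theta,\omega_0),\qquad v_h(\theta)=\hpi(\theta,\omega_h)-\pi(\theta),\qquad \bar v=\frac1H\sum_{h=1}^H v_h .
\]
The IB is the sequence $\theta^{(k+1)}=T(\theta^{(k)})$, started in the parameter space $\Theta$, where
\begin{equation}\label{e:T}
\begin{aligned}
T(\theta)&=\theta+\hpi(\theta_0,\omega_0)-\frac1H\sum_{h=1}^H\hpi(\theta,\omega_h)\\
&=\theta+\pi(\theta_0)-\pi(\theta)+v_0(\theta_0)-\bar v(\theta).
\end{aligned}
\end{equation}
Its limit, when it exists, is denoted by $\tth$. A fixed point $\hth$ of $T$ is called a Just identified Indirect inference Estimator (JIE). We also allow $H=\infty$, which means $\bar v=0$ and $1/H=0$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

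GKOV split the bias as $\pi(\theta)-\theta=a(\theta)+c+L\theta+r(\theta)$. Here $a$ is its limit in $n$, while the vector $c$, the matrix $L$ and the nonlinear remainder $r$ depend on $n$. Their hypotheses, with their labels, are the following.
\begin{itemize}
\item[A$_2$:] $\Theta$ is compact and convex, $\theta_0$ is interior to it, and $T$ has no fixed point outside it. (This implies their A$_{1,3}$.)
\item[B:] $\pi(\theta)$ is finite and converges as $n\to\infty$.
\item[C$_1$:] For each $\theta$, the entries of $v_h(\theta)$ are $\Op(n^{-\alpha})$, and $p^{1/2}n^{-\alpha}\to0$.
\item[C$_3$:] C$_1$ holds, $v_h$ is $C^1$, and $\Sigma(\theta)=n\operatorname{var}v_0(\theta)$ is nonsingular with $O(1)$ entries. For unit vectors $u$, $\sqrt n\,u^{\top}\Sigma(\theta)^{-1/2}v_h(\theta)=Z+\delta_nW$, where $Z\sim N(0,1)$, $\delta_n\downarrow0$, and $W=\Op(1)$ is square integrable.
\end{itemize}
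The next three hypotheses all require the entries of $L$ and $r$ to be $O(n^{-\beta})$ and $O(n^{-\gamma})$ respectively, with $\beta,\gamma>0$ and $pn^{-\beta}\to0$.
\begin{itemize}
\item[D$_{1,2}$:] $a(\theta)=M\theta+m$ with Frobenius norm $\|M\|_F<1$, and $r$ is $C^1$. For large $n$, $I+M+L$ is invertible and $p^2n^{-\gamma}<1$.
\item[D$_{1,4}$:] $a$ is continuous, $\theta+a(\theta)$ is injective, $p^{3/2}n^{-\beta}\to0$ and $p^{1/2}\max_i c_i\to0$.
\item[D$_{1,5}$:] $a$ is a contraction, $a$ and $r$ are $C^1$, and $p^{1/2}n^{-\gamma}\to0$. Moreover $\ell^{\top}\{\pi(\tth)-\pi(\theta_0)-J(\tth-\theta_0)\}=\Op(\delta_n)$, where $J$ is the Jacobian of $\pi$ at $\theta_0$ and
\[
\ell=\sqrt n\,(1+1/H)^{-1/2}\,\Sigma(\theta_0)^{-1/2}u .
\]
\end{itemize}
Their Theorems 1, 2 and 3 make the following claims for every finite $H$.\footnote{We correct two evident misprints. The IB is run with the seeds that define the JIE, as in their proofs. The matrix $J$ includes $I+L$, as in their Assumption D$_5$.}
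\begin{itemize}
\item[(U)] Under A$_2$, B, C$_1$ and D$_{1,2}$, $\E\tth=\theta_0$ for all large $n$.
\item[(C)] Under A$_{1,3}$, B, C$_1$ and D$_{1,4}$, $\|\tth-\theta_0\|\to0$ in probability.
\item[(N)] Under A$_2$, B, C$_3$ and D$_{1,5}$, $\ell^{\top}J(\tth-\theta_0)\overset d=Z+\delta_n\Op(\max(1,p^2/\sqrt H))$ for some $\delta_n\downarrow0$, where $Z\sim N(0,1)$.
\end{itemize}

\section{Properties of the IB and the JIE}\label{s:prop}

Our assumptions carry primes to distinguish them from those above. The lemma and the propositions hold for each fixed $n$, $p$ and $H$.

\subsection{Convergence of the Iterative Bootstrap}

\begin{Assumption}\label{A}
The set $\Theta\subset\R^p$ is closed and convex and contains $\theta_0$. Almost surely, $T(\Theta)\subset\Theta$.
\end{Assumption}

\begin{Assumption}\label{B}
The mean $\pi$ exists on $\Theta$, and $\sigma=\sup_{\theta\in\Theta}\|v_0(\theta)\|_{L^2}$ is finite.
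\end{Assumption}

\begin{Assumption}\label{C}
There is a constant $q<1$ such that, almost surely, $\|T(\theta)-T(\theta')\|\le q\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\end{Assumption}

The choice $\Theta=\R^p$ is allowed, and the supremum in Assumption~\ref{B} is outside the expectation. Assumptions~\ref{A} and~\ref{C} are what the use of Banach's theorem in Appendix A of GKOV requires. They do not follow from the hypotheses of that paper, whose argument discards error terms that do not shrink with $\|\theta-\theta'\|$. Assumption~\ref{C} is a real restriction, and it typically excludes discrete data. Section~\ref{s:cons} gives results without it.

For $S\subset\{0,\dots,H\}$, let $T_S$ be the map in the last line of \eqref{e:T} with $v_h$ replaced by zero for every $h\notin S$. Set $w_0=1$ and $w_h=1/H$ for $h\ge1$. When $H=\infty$, only the index $0$ is used.

\begin{Lemma}\label{l:del}
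Under Assumptions~\ref{A}, \ref{B} and~\ref{C}, each $T_S$ is almost surely a $q$-contraction of $\Theta$. Its fixed point $\theta_S$ is a measurable function of $(\omega_h)_{h\in S}$. For $S\subset S'$,
\[
\|\theta_{S'}-\theta_S\|_{L^2}\le\frac{\sigma}{1-q}\Big(\sum_{h\in S'\setminus S}w_h^2\Big)^{1/2}.
\]
\end{Lemma}

The proof is in Appendix~\ref{a:del}. For the full set of indices $T_S=T$. Hence the JIE is unique, the IB converges to it geometrically from every starting point, and $\tth=\hth$. For the empty set, $\theta_\emptyset=\theta_0$. Comparing these two cases gives
\begin{equation}\label{e:tau}
\|\hth-\theta_0\|_{L^2}\le\tau:=\frac{\sigma\sqrt{1+1/H}}{1-q}.
\end{equation}

\subsection{Bias of the JIE}

The last assumption measures the distance between $\pi$ and an affine map.

\begin{Assumption}\label{D}
There are a matrix $J$ with $\|I-J\|\le q<1$ and constants $K\ge0$, $s\in[0,2]$ such that
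\[
e(\theta)=\pi(\theta)-\pi(\theta_0)-J(\theta-\theta_0)\quad\text{satisfies}\quad\|e(\theta)\|\le K\|\theta-\theta_0\|^s\ \text{ on }\Theta .
\]
\end{Assumption}

We use the same $q$ in Assumptions~\ref{C} and~\ref{D}, increasing it if necessary. Suppose that D$_{1,2}$ holds with constants uniform in $\theta$ and in the entries, and with $\|M\|_F$ bounded away from one. Then Assumption~\ref{D} holds for large $n$ with
\begin{equation}\label{e:K}
J=I+M+L,\qquad s=0,\qquad K=O(p^{1/2}n^{-\gamma}).
\end{equation}
Bounds on the first or second derivatives of $r$ give the cases $s=1$ and $s=2$.

Let $\Lambda_h$ be the Lipschitz constant of $v_h$ on $\Theta$, and let $\lambda=\|\Lambda_1\|_{L^2}$. For finite $H$, Lemma~\ref{l:del} shows that $\lambda$ is finite, since $v_h/H$ is a difference of two contractions.

\begin{Proposition}\label{p:bias}
Under Assumptions~\ref{A} to~\ref{D},
\[
\|\E\hth-\theta_0\|\le\frac{K\tau^s}{1-q}+\frac{\lambda\sigma}{(1-q)^2H}.
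\]
In particular, $\hth$ is exactly unbiased if $K=0$ and either $\lambda=0$ or $H=\infty$.
\end{Proposition}

The proof is in Appendix~\ref{a:bias}. The two terms correspond to two errors in Appendix C of GKOV. That proof treats $\bar v(\hth)$ as centred, although $\hth$ depends on the seeds in $\bar v$. Its induction also gives the root mean square of each entry of $\hth-\theta_0$ the order of its mean. Sections~\ref{s:scale} and~\ref{s:loc} show that each error alone invalidates (U).

\begin{Remark}
No condition on $\pi$ weaker than affinity guarantees unbiasedness for all noise distributions. Take $\Theta=\R^p$, $H=1$ and $v_h=\pm b$ with equal probabilities. Suppose that $\theta-\pi(\theta)$ is a contraction, so that $\pi$ is a homeomorphism. With $x=\pi(\theta_0)$,
\[
\E\hth=\tfrac12\pi^{-1}(x)+\tfrac14\pi^{-1}(x+2b)+\tfrac14\pi^{-1}(x-2b).
\]
If this equals $\theta_0$ for all $\theta_0$ and $b$, then the continuous map $\pi^{-1}$ preserves midpoints and is therefore affine.
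\end{Remark}

\subsection{Consistency}\label{s:cons}

By \eqref{e:tau}, the JIE is consistent whenever $\sigma/(1-q)\to0$. Without Assumption~\ref{C} the IB need not converge, but its iterates can still be controlled in two ways. One is to bound the noise uniformly in $\theta$. The other is to redraw the seeds, as in stochastic approximation \citep{RM}.

\begin{Proposition}\label{p:disc}
Suppose that Assumptions~\ref{A}, \ref{B} and~\ref{D} hold with $s=0$. Let $\theta^{(0)}\in\Theta$ be a function of $\omega_0$ with $d=\|\theta^{(0)}-\theta_0\|_{L^2}<\infty$.
\begin{enumerate}
\item If $N$ is a random variable with $\sup_{\theta\in\Theta}\|\bar v(\theta)\|\le N$, then almost surely
\[
\|\theta^{(k)}-\theta_0\|\le q^k\|\theta^{(0)}-\theta_0\|+\frac{K+\|v_0(\theta_0)\|+N}{1-q}.
\]
\item If $\omega_1,\dots,\omega_H$ are replaced by independent new seeds at every step, then
\[
\|\E\theta^{(k)}-\theta_0\|\le q^kd+\frac{K}{1-q},\qquad
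\|\theta^{(k)}-\theta_0\|_{L^2}\le q^kd+\frac{K+2\sigma}{1-q}.
\]
\end{enumerate}
\end{Proposition}

The proof is in Appendix~\ref{a:disc}. No continuity of $\hpi$ in $\theta$ is used. The second part concerns a different algorithm from that of GKOV. For affine $\pi$, the bias of that algorithm tends to zero as $k\to\infty$ at fixed $n$, even when $H=1$.

\subsection{Asymptotic Normality of the JIE}

Let $\xi=v_0(\theta_0)-\bar v(\theta_0)$. This vector is centred, with covariance $(1+1/H)\Sigma(\theta_0)/n$, and it is the linear part of the estimation error.

\begin{Proposition}\label{p:lin}
Under Assumptions~\ref{A} to~\ref{D},
\[
J(\hth-\theta_0)=\xi-e(\hth)+\eta,\qquad\text{where}\qquad\E\|\eta\|\le\frac{2\lambda\sigma}{(1-q)\sqrt H}.
\]
\end{Proposition}

The proof is in Appendix~\ref{a:lin}.

\subsection{Main Results}

The first theorem summarizes Sections~\ref{s:scale} to~\ref{s:irr}, which constitute its proof.

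\begin{Theorem}\label{t:false}
Claims {\rm(U)}, {\rm(C)} and {\rm(N)} are false, already for $p=1$. Claim {\rm(U)} fails for every finite $H$ with an unbiased auxiliary estimator. It also fails for every $H\le\infty$ with noise that does not depend on $\theta$. Under its hypotheses, the bias need not even tend to zero.
\end{Theorem}

The second theorem gives the corrected claims at the usual rates. Its condition on $\sigma$ holds if the entries of $v_0(\theta)$ have variance $O(1/n)$ uniformly. Its condition on $\lambda$ holds if the entries $V_{il}$ of the Jacobian of $v_0$ satisfy $\E\sup_\theta V_{il}^2=O(1/n)$ uniformly.

\begin{Theorem}\label{t:true}
Suppose that Assumptions~\ref{A} to~\ref{D} hold for all large $n$ with a fixed $q<1$, and that $\sigma=O(\sqrt{p/n})$ and $\lambda=O(p/\sqrt n)$. Both $p$ and $H$ may depend on $n$. Then, for large $n$, the IB converges almost surely to the unique JIE, and the following hold.
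\begin{enumerate}
\item $\|\E\tth-\theta_0\|=O\big(K(p/n)^{s/2}+p^{3/2}/(nH)\big)$. Under \eqref{e:K}, the first term is $O(p^{1/2}n^{-\gamma})$.
\item $\E\|\tth-\theta_0\|^2=O(p/n)$.
\item Suppose also that $\|\Sigma(\theta_0)^{-1/2}\|=O(1)$, that $\ell^{\top}e(\tth)=\Op(\delta_n)$, and that
\[
\sqrt n\,u^{\top}\Sigma(\theta_0)^{-1/2}v_h(\theta_0)=Z_h+\delta_nW_h ,
\]
where $Z_h\sim N(0,1)$ and $W_h$ are functions of $\omega_h$, with $\E W_h^2=O(1)$ uniformly in $h$. Then, with $Z\sim N(0,1)$,
\[
\ell^{\top}J(\tth-\theta_0)=Z+\Op\big(\delta_n+p^{3/2}/\sqrt{nH}\big).
\]
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{a:true}. When $J$ is the Jacobian of $\pi$ at $\theta_0$, the last two conditions of part 3 correspond to D$_{1,5}$ and C$_3$. The conclusion then implies that of (N), with $\max(\delta_n,n^{-1/2})$ in place of $\delta_n$.

\section{Simulation Bias in a Scale Model}\label{s:scale}

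Let $X_i=\theta U_i$, with the $U_i$ independent and uniform on $[3/4,5/4]$. Take $\hpi=\bar X$, $\theta_0=1$ and $\Theta=[1/4,2]$. Then $\pi(\theta)=\theta$, so $a$, $c$, $L$ and $r$ vanish, and B and D$_{1,2}$ hold. Since $\operatorname{var}v_0(\theta)=\theta^2/(48n)$, C$_1$ holds with $\alpha=1/2$.

Write $\bar U$ for the mean of the $n$ observed uniforms and $V$ for the mean of the $nH$ simulated ones. Then
\[
T(\theta)=\bar U+(1-V)\theta .
\]
This map is a $\frac14$-contraction of $\R$ and sends $\Theta$ into $[1/4,7/4]$. Hence A$_2$ holds, and the IB converges to $\tth=\bar U/V$ from every starting point. By independence, and because $\E\bar U=\E V=1$,
\[
\E\tth-\theta_0=\E\frac1V-1=\E\frac{(V-1)^2}{V}.
\]
As $3/4\le V\le5/4$ and $\operatorname{var}V=1/(48nH)$, we obtain, for all $n$ and all finite $H$,
\[
\frac1{60\,nH}\le\E\tth-\theta_0\le\frac1{36\,nH}.
\]
This disproves (U). Treating the simulated seeds as fixed does not help, because $\E[\tth\mid V]=1/V\ne1$ almost surely.

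Here $K=0$ and $\lambda\sigma=1/(24n)$, so the second term of Proposition~\ref{p:bias} has the correct order. The example also satisfies the hypotheses of Theorem 1 in \citet{G20a} and of Theorem 1(1) in \citet{G20b}, and contradicts both when $H$ is finite.

\section{Curvature Bias in a Location Model}\label{s:loc}

Let $\phi(t)=t^2/(1+t^2)$, so that $|\phi'|\le3\sqrt3/8<2/3$. Fix $\gamma\ge1/2$ and choose $\kappa\in[1,\sqrt n]$. Let
\[
X_i=\theta+r(\theta)+\varepsilon_i,\qquad r(\theta)=n^{-\gamma}\phi(\kappa\theta),
\]
with the $\varepsilon_i$ independent and uniform on $[-\sqrt3,\sqrt3]$. Take $\hpi=\bar X$, $\theta_0=0$ and $\Theta=[-5,5]$. The noise is the mean of the $\varepsilon_i$, which does not depend on $\theta$. Hypotheses B, C$_1$ and D$_{1,2}$ hold, with $a$, $c$ and $L$ equal to zero.

The map $T(\theta)=\xi-r(\theta)$ is a $\frac23$-contraction of $\R$ with values in $\Theta$. Thus A$_2$ holds and the IB converges. Its limit satisfies $\tth+r(\tth)=\xi$, so
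\[
\E\tth=-n^{-\gamma}\,\E\phi(\kappa\tth)\qquad\text{and}\qquad\tfrac35|\xi|\le|\tth|\le3|\xi| .
\]
Hence $\E\tth<0$ for every $n$ and every $H\le\infty$, which again disproves (U).

To find the order of this bias, put $x=\kappa^2/n\le1$ and note that $1/n\le\E\xi^2\le2/n$. Since $\phi(t)\le t^2$, we have $\E\phi(\kappa\tth)\le18x$. The uniform law has a negative fourth cumulant, so $\E\xi^4\le3(\E\xi^2)^2$. The Paley--Zygmund inequality, $\Pr(Y\ge\E Y/2)\ge(\E Y)^2/(4\E Y^2)$ for $Y\ge0$, then gives $\Pr(\xi^2\ge1/(2n))\ge1/12$. On that event, $\phi(\kappa\tth)\ge0.18x/(1+0.18x)\ge x/7$. Therefore
\[
\frac{\kappa^2}{84\,n^{\gamma+1}}\le|\E\tth-\theta_0|\le\frac{18\,\kappa^2}{n^{\gamma+1}} .
\]

Now take $\kappa=\sqrt n$. Since $\phi(t)\le|t|^s$ for every $s\in[0,2]$, Assumption~\ref{D} holds with $J=1$ and $K=n^{s/2-\gamma}$. Both $K\tau^s$ and the bias are then of order $n^{-\gamma}$, while $\lambda=0$. So the first term of Proposition~\ref{p:bias} has the correct order for every $s$.

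\section{Irregular Simulators}\label{s:irr}

Hypotheses B, C$_1$ and D concern the law of $\hpi(\theta,\omega)$ at each fixed $\theta$, whereas the IB evaluates $\hpi$ at points that depend on $\omega$. Hypothesis C$_3$ adds differentiability, but no bound on the derivative. The next two examples, both with $H=1$ and $\theta_0=0$, exploit these gaps.

\subsection{Failure of consistency}

Let the $U_i$ be independent and uniform on $(0,1)$, and set
\[
X_i=\theta U_i\,\mathbf 1\{\theta\ne1-\bar U\},\qquad\hpi=1+\bar X,\qquad\Theta=[-1,1].
\]
GKOV explicitly allow discontinuity in $\theta$. For each fixed $\theta$, the indicator equals one almost surely. Thus $a(\theta)=1-\theta/2$, the terms $c$, $L$ and $r$ vanish, and $\operatorname{var}v_0(\theta)\le1/(12n)$. Hypotheses B, C$_1$, D$_{1,2}$ and D$_{1,4}$ follow.

The observed value of $\hpi$ is $1$. With $\bar U$ computed from $\omega_1$,
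\[
T(\theta)=\theta-\theta\bar U\,\mathbf 1\{\theta\ne1-\bar U\}.
\]
The only fixed points are $0$ and $1-\bar U$, so A$_2$ holds. Start the IB at the observed value $1$, as GKOV suggest. It moves to $1-\bar U$ and stays there. Consequently $\E\tth=1/2$ for all $n$, and $\tth\to1/2\ne\theta_0$ in probability. This disproves (C) and shows that the bias in (U) need not vanish asymptotically.

The example satisfies Assumptions~\ref{A}, \ref{B} and~\ref{D}, with $J=1/2$ and $K=0$. Assumption~\ref{C} therefore cannot simply be dropped from \eqref{e:tau}.

\subsection{Failure of asymptotic normality}

Let the $\varepsilon_i$ be as in Section~\ref{s:loc}, put $g(t)=(1+e^{-t^2})/2$, and set
\[
X_i=\theta+g(\sqrt n\,\theta)\,\varepsilon_i,\qquad\hpi=\bar X,\qquad\Theta=[-5,5].
\]
Since $\pi(\theta)=\theta$, B and D$_{1,5}$ hold with $J=1$. The map $T$ is continuous and sends $\R$ into $\Theta$. So A$_2$ holds, fixed points exist, and every IB limit is a fixed point.

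We next check C$_3$. The noise is smooth in $\theta$, and $\Sigma(\theta)=g(\sqrt n\,\theta)^2\in[1/4,1]$. The standardized noise is $Y=\sqrt n\,\bar\varepsilon$ for every $\theta$. Let $F_n$ be its distribution function and $\Phi$ the standard normal one. Then $Z=\Phi^{-1}(F_n(Y))$ is standard normal and $Y=F_n^{-1}(\Phi(Z))$. By the central limit theorem, $F_n^{-1}(\Phi(z))\to z$ for every $z$. As $Y$ and $Z$ both have second moment one, it follows that $\rho_n=\|Y-Z\|_{L^2}\to0$. Thus C$_3$ holds with $\delta_n=\sup_{i\ge n}\rho_i$ and $W=(Y-Z)/\delta_n$.

Claim (N) would make $t_n=\sqrt n\,\tth$ converge in law to $N(0,2)$. However, every fixed point satisfies $t_n=Y_0-g(t_n)Y_1$, where $Y_0$ and $Y_1$ are independent copies of $Y$. Moreover $g(t)\le3/4$ for $|t|\ge1$. Hence, for $x\ge1$ and independent standard normal $Z_0,Z_1$,
\[
\limsup_n\Pr(|t_n|>x)\le\Pr\big(|Z_0|+\tfrac34|Z_1|\ge x\big)\le4\Pr\big(\tfrac54Z_0\ge x\big).
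\]
Since $5/4<\sqrt2$, the right side is smaller than $\Pr(\sqrt2\,|Z_0|>x)$ for large $x$. No choice of fixed point has the claimed limit, so (N) is false.

\section{Conclusions}\label{s:end}

The three main theorems of GKOV cannot be proved as stated. When the IB map is a contraction, Lemma~\ref{l:del} gives consistency, a normal approximation and a bias bound. Exact unbiasedness holds when $\pi$ is affine and the simulation noise is either absent or independent of $\theta$. Otherwise the bias need not vanish, but it can be very small, which is compatible with the simulation results that GKOV report. Our sharpness examples are one dimensional, and we do not claim that the powers of $p$ in Theorem~\ref{t:true} are optimal.

\appendix
\begin{center}\Large\textsc{Appendices}\end{center}

\section{Proof of Lemma~\ref{l:del}}\label{a:del}

Integrating $T(\theta)$ over the seeds outside $S$ gives $T_S(\theta)$. By Fubini's theorem, $T_S$ is therefore almost surely an average of $q$-contractions of $\Theta$ into itself. As $\Theta$ is closed and convex, $T_S$ is also such a contraction. By Banach's theorem it has a unique fixed point $\theta_S=\lim_kT_S^k(\theta_0)$, which is a measurable function of the seeds in $S$.

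Write $\theta_{S'}-\theta_S=\{T_{S'}(\theta_{S'})-T_{S'}(\theta_S)\}+\{T_{S'}(\theta_S)-T_S(\theta_S)\}$. The contraction property gives
\[
(1-q)\|\theta_{S'}-\theta_S\|\le\|T_{S'}(\theta_S)-T_S(\theta_S)\| .
\]
The vector on the right is a sum over $h\in S'\setminus S$. Its terms are $v_0(\theta_0)$ for $h=0$ and $-v_h(\theta_S)/H$ for $h\ge1$. Given the seeds in $S$, these terms are independent and centred, with second moments at most $w_h^2\sigma^2$. Adding the second moments completes the proof. \qed

\section{Proof of Proposition~\ref{p:bias}}\label{a:bias}

By \eqref{e:T} and the definition of $e$,
\begin{equation}\label{e:id}
T(\theta)-\theta_0=(I-J)(\theta-\theta_0)-e(\theta)+v_0(\theta_0)-\bar v(\theta).
\end{equation}
At the fixed point, this becomes
\begin{equation}\label{e:fix}
J(\hth-\theta_0)=v_0(\theta_0)-e(\hth)-\bar v(\hth).
\end{equation}
The first term on the right is centred. By \eqref{e:tau} and Jensen's inequality, $\E\|e(\hth)\|\le K\tau^s$.

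For the last term, fix $h\ge1$ and let $S$ contain every index except $h$. Then $\theta_S$ is independent of $\omega_h$, so $\E v_h(\theta_S)=0$. The Cauchy--Schwarz inequality and Lemma~\ref{l:del} give
\[
\|\E v_h(\hth)\|=\big\|\E[v_h(\hth)-v_h(\theta_S)]\big\|\le\E\big[\Lambda_h\|\hth-\theta_S\|\big]\le\frac{\lambda\sigma}{(1-q)H}.
\]
Average over $h$, take expectations in \eqref{e:fix}, and use $\|J^{-1}\|\le1/(1-q)$. \qed

\section{Proof of Proposition~\ref{p:disc}}\label{a:disc}

The iterates stay in $\Theta$ by Assumption~\ref{A}. Put $\Delta_k=\theta^{(k)}-\theta_0$ and apply \eqref{e:id} at $\theta^{(k)}$. In the first case,
\[
\|\Delta_{k+1}\|\le q\|\Delta_k\|+K+\|v_0(\theta_0)\|+N .
\]
In the second case, the new seeds are independent of $\theta^{(k)}$. So $\bar v(\theta^{(k)})$ is centred and has $L^2$ norm at most $\sigma$, which gives
\[
\|\E\Delta_{k+1}\|\le q\|\E\Delta_k\|+K,\qquad\|\Delta_{k+1}\|_{L^2}\le q\|\Delta_k\|_{L^2}+K+2\sigma .
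\]
Iterating these three inequalities proves the result. \qed

\section{Proof of Proposition~\ref{p:lin}}\label{a:lin}

By \eqref{e:fix}, $\eta=\bar v(\theta_0)-\bar v(\hth)$. Let $\theta^\circ=\theta_{\{0\}}$. Lemma~\ref{l:del} gives
\[
\|\hth-\theta^\circ\|_{L^2}\le\frac{\sigma}{(1-q)\sqrt H},\qquad\|\theta^\circ-\theta_0\|_{L^2}\le\frac{\sigma}{1-q}.
\]
By the Cauchy--Schwarz inequality, $\E\|\bar v(\hth)-\bar v(\theta^\circ)\|\le\lambda\|\hth-\theta^\circ\|_{L^2}$. Given $\omega_0$, the differences $v_h(\theta^\circ)-v_h(\theta_0)$, $h\ge1$, are independent and centred. Hence $\|\bar v(\theta^\circ)-\bar v(\theta_0)\|_{L^2}\le\lambda\|\theta^\circ-\theta_0\|_{L^2}/\sqrt H$. Adding the two bounds completes the proof. \qed

\section{Proof of Theorem~\ref{t:true}}\label{a:true}

Convergence follows from Lemma~\ref{l:del}, part 1 from Proposition~\ref{p:bias}, and part 2 from \eqref{e:tau}. For part 3, multiply the identity of Proposition~\ref{p:lin} by $\ell^{\top}$. Since $\|\ell\|=O(\sqrt n)$, we have $\E|\ell^{\top}\eta|=O(p^{3/2}/\sqrt{nH})$. The term $\ell^{\top}e(\hth)$ is $\Op(\delta_n)$ by assumption. Finally, with bars denoting averages over $1\le h\le H$,
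\[
\ell^{\top}\xi=\frac{Z_0-\bar Z}{\sqrt{1+1/H}}+\delta_n\frac{W_0-\bar W}{\sqrt{1+1/H}} .
\]
The first fraction is standard normal, and the second is bounded in $L^2$. \qed

\end{document}
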